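# PCA-based Multi-Task Learning: a Law of Large Numbers Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article gives a three-step proof of the main theorem of Tiomoko, Couillet and Pascal [1], which describes the large dimensional law of a test vector projected by multi-task supervised principal component analysis (SPCA). Beyond basic linear algebra and Gaussian calculus, the proof uses only (i) the weak law of large numbers and (ii) Weyl's inequality for matrices of *fixed size*. It needs no result from random matrix theory.

The argument also weakens the spectral hypothesis of the theorem and corrects a normalizing constant in its printed statement.

## 1 Introduction

**From supervised PCA to multi-task learning.** Given data $X\in\mathbb R^{p\times n}$ and labels $y$, SPCA [2] projects a new vector on the leading eigenvectors of $Xyy^{\sf T}X^{\sf T}$. In [1], the data of $k$ tasks with $m$ classes each are pooled, and the labels become free parameters. Theorem 3 of [1], its main result, states that the projection is asymptotically Gaussian with an explicit mean when $p$ and $n$ grow proportionally. The labels that prevent negative transfer are derived from this mean.

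**The cost of the random matrix route.** Eigenvectors in this regime are usually studied in four stages [3]. One finds a deterministic equivalent of a resolvent, locates the isolated eigenvalues, writes the eigenprojectors as contour integrals, and evaluates residues.

**A fixed dimensional analysis.** All four stages can be avoided here. The labels are constant on each class, so SPCA sees the data only through $mk$ class sums. It is therefore PCA of a *fixed number* of vectors, whose inner products obey the law of large numbers.

**Article contributions.**

- We prove Theorem 3 of [1] from first principles (Theorem 1), assuming only that the eigenvalues in use are positive and simple.
- We show that the factor printed as $\sqrt{1/(c_0\tilde\ell_i)}$ must read $\sqrt{c_0/\tilde\ell_i}$. The corrected value agrees with Figure 1 of [1].
- We extend the same argument to repeated eigenvalues, null eigenvalues and general covariances.

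**Supplementary material.** The proofs follow the references. Section A is the complete proof of Theorem 1. Section B treats the corollary and the extensions.

**Notation.** Statement numbers and formulas attributed to [1] refer to its 2021 arXiv version. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\mathcal Q$ is the standard Gaussian tail function. The canonical vector of $\mathbb R^{mk}$ with index $m(t-1)+j$ is $e_{tj}$. Limits of random quantities are in probability.

## 2 Related works

The only earlier proof of the theorem that we know of is that of [1], which is presented as a random matrix analysis and deferred to a supplement. We did not have access to that supplement. Our comparison is thus with the standard method described above, and is not a line-by-line one.

The closest work on the probabilistic side is by Thrampoulidis, Oymak and Soltanolkotabi [4]. They use the conditional Gaussianity of linear test scores, and their Proposition 3.1 on the class-averaging classifier gives, up to scaling, the two limits that we rederive in Step 2. Nguyen and Couillet [5] recover the optimal binary classifier of [1] by a cavity argument, in a setting that needs no eigenvector analysis.

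On the algebraic side, trading $BB^{\sf T}$ for $B^{\sf T}B$ is classical. It gives the dual form of SPCA [2] and underlies the asymptotics of PCA with fixed sample size [6, 7, 8]. The residual bound in Step 3 is the elementary case of the Davis–Kahan argument [9]. None of these devices is new. Our contribution is to observe that they suffice for the theorem of [1], although $n$ grows with $p$.

## 3 Supervised PCA: a single task example

Take two classes of size $n/2$ with laws $\mathcal N(\pm\mu,I_p)$, where $\|\mu\|=1$, and labels $\pm1$. Let $p/n\to c_0>0$. The leading eigenvector is $v=Xy/\|Xy\|$, and $Xy/n=\mu+\xi/\sqrt n$ with $\xi\sim\mathcal N(0,I_p)$. Hence

$$
v^{\sf T}\mu=\frac{1+\mu^{\sf T}\xi/\sqrt n}{\sqrt{1+2\mu^{\sf T}\xi/\sqrt n+\|\xi\|^2/n}}\ \to\ \frac1{\sqrt{1+c_0}}. \tag{1}
$$

For an independent test vector ${\bf x}\sim\mathcal N(\mu,I_p)$, the remainder $v^{\sf T}({\bf x}-\mu)$ is exactly $\mathcal N(0,1)$, since $\|v\|=1$.

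The general proof is this computation, with the squared norm of $Xy$ replaced by an $mk\times mk$ Gram matrix.

## 4 From one direction to multi-task projectors

### 4.1 Multi-class setting

Fix $k$ and $m$. Class $j$ of task $t$ contributes $n_{tj}$ columns to $X\in\mathbb R^{p\times n}$. Let $J\in\{0,1\}^{n\times mk}$ have the class indicators as columns. The labels are $y=J\tilde y$ for a fixed matrix $\tilde y$ with $mk$ rows. In [1], $\tilde y$ has $m$ columns, or one in the binary case; we allow any number. The assumptions are those of [1].

**Assumption 1 (Data model).** The columns of $X$ are independent, and those of class $j$ in task $t$ have law $\mathcal N(\mu_{tj},I_p)$. Set $M=[\mu_{11},\dots,\mu_{km}]\in\mathbb R^{p\times mk}$.

**Assumption 2 (Asymptotic regime).** When $n\to\infty$, one has $p/n\to c_0>0$ and $n_{tj}/n\to c_{tj}>0$. With $\mathcal D_c={\rm diag}(c_{11},\dots,c_{km})$,

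$$
c_0^{-1}\mathcal D_c^{1/2}M^{\sf T}M\mathcal D_c^{1/2}\to\mathcal M .
$$

Define the $mk\times mk$ matrices

$$
S=(\tilde y\tilde y^{\sf T})^{1/2},\qquad K=S\big(\mathcal D_c^{1/2}\mathcal M\mathcal D_c^{1/2}+\mathcal D_c\big)S .
$$

Let $\tilde\ell_1\ge\dots\ge\tilde\ell_{mk}$ be the eigenvalues of $K$, with orthonormal eigenvectors $\bar v_1,\dots,\bar v_{mk}$. For $\tau\le mk$, let $V=[v_1,\dots,v_\tau]$, a measurable function of $X$, consist of orthonormal eigenvectors of $Xyy^{\sf T}X^{\sf T}/(np)$ for its $\tau$ largest eigenvalues, in decreasing order.

Eigenvectors are defined only up to sign, so the signs of $v_i$ and $\bar v_i$ must be matched. This is implicit in [1]. We take

$$
v_i^{\sf T}XJS\,\bar v_i\ge0 . \tag{2}
$$

**Theorem 1 (Multi-task SPCA projectors; [1, Theorem 3], with corrected constant).** *Let Assumptions 1–2 hold, and let $\tilde\ell_1,\dots,\tilde\ell_\tau$ be positive, simple eigenvalues of $K$. If ${\bf x}\sim\mathcal N(\mu_{tj},I_p)$ is independent of $X$, there are random vectors $G_{tj}\sim\mathcal N(\mathfrak m_{tj},I_\tau)$ such that $V^{\sf T}{\bf x}-G_{tj}\to0$ in probability, where*

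$$
[\mathfrak m_{tj}]_i=\sqrt{c_0/\tilde\ell_i}\ \,\bar v_i^{\sf T}S\,\mathcal D_c^{1/2}\mathcal M\mathcal D_c^{-1/2}e_{tj}. \tag{3}
$$

Single task SPCA is the case $k=1$, $\tilde y=I_m$. Apart from the sign convention, the statement departs from the printed one in two ways.

**Remark 1 (On the constant).** The mean printed in [1] is (3) divided by $c_0$, and it is incorrect unless $c_0=1$ or the mean vanishes. The example of Section 3 shows this directly.

There, $\tilde y=(1,-1)^{\sf T}$, padded with a zero column if two columns are wanted. With $u=(1,-1)^{\sf T}/\sqrt2$,

$$
\mathcal M=c_0^{-1}uu^{\sf T},\qquad S=\sqrt2\,uu^{\sf T},\qquad K=(1+c_0^{-1})uu^{\sf T}.
$$

All the printed hypotheses hold with $\tau=1$. Formula (3) gives $1/\sqrt{1+c_0}$, in agreement with (1). At $c_0=0.1$ the printed formula gives about $9.5$, although $|v^{\sf T}\mu|\le1$.

**Remark 2 (On the spectral hypothesis).** The printed formula divides by $\sqrt{\tilde\ell_i}$, so it already requires $\tilde\ell_\tau>0$. In addition, [1] asks that *all* $mk$ eigenvalues be distinct, which is stronger than our hypothesis.

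The difference matters. The middle factor of $K$ is positive definite, so ${\rm rank}\,K={\rm rank}\,\tilde y$. With $m$ label columns and $m,k\ge2$, zero is therefore always a repeated eigenvalue.

### 4.2 Binary tasks and their labels

**Corollary 1 (Binary multi-task SPCA).** *Under Assumptions 1–2, let $m=2$, $\tilde y\in\mathbb R^{2k}\setminus\{0\}$ and $V=Xy/\|Xy\|$. Then the conclusion of Theorem 1 holds with*

$$
\mathfrak m_{tj}=\sqrt{c_0}\ \frac{\tilde y^{\sf T}\mathcal D_c^{1/2}\mathcal M\mathcal D_c^{-1/2}e_{tj}}{\sqrt{\tilde y^{\sf T}\mathcal D_c^{1/2}(\mathcal M+I_{2k})\mathcal D_c^{1/2}\tilde y}} .
$$

*If $h=\mathcal M\mathcal D_c^{-1/2}(e_{t1}-e_{t2})\neq0$, the gap $\mathfrak m_{t1}-\mathfrak m_{t2}$ is maximal at $\tilde y^\star=\mathcal D_c^{-1/2}(\mathcal M+I_{2k})^{-1}h$. With these labels, thresholding $V^{\sf T}{\bf x}$ at $(\mathfrak m_{t1}+\mathfrak m_{t2})/2$ has limiting error*

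$$
\mathcal Q\Big(\tfrac12\sqrt{c_0\,h^{\sf T}(\mathcal M+I_{2k})^{-1}h}\Big).
$$

These are the optimal labels of [1], which the correction leaves unchanged. The means and the argument of $\mathcal Q$ gain a factor $\sqrt{c_0}$ relative to the binary formulas printed there.

### 4.3 Degenerate spectra and general covariances

Theorem 1 extends to every $\tau\le mk$, whatever the spectrum of $K$.

**Proposition 1 (Repeated and null eigenvalues).** *Let Assumptions 1–2 hold, let $\bf x$ be as in Theorem 1, and set $r={\rm rank}\,\tilde y$.*

*(i) If $\tau\le r$, one can choose orthonormal eigenvectors $\bar v_1,\dots,\bar v_\tau$ of $K$ for $\tilde\ell_1,\dots,\tilde\ell_\tau$, depending on $X$, such that $V^{\sf T}{\bf x}-\mathfrak m_{tj}-g\to0$. Here $\mathfrak m_{tj}$ is given by (3), and $g\sim\mathcal N(0,I_\tau)$ is independent of $X$.*

*(ii) If $\tau>r$, draw $v_{r+1},\dots,v_\tau$ given $X$, independently of $\bf x$, uniformly among the orthonormal families orthogonal to $v_1,\dots,v_r$. Then the same conclusion holds with $[\mathfrak m_{tj}]_i=0$ for $i>r$.*

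Some selection rule is necessary in (ii). In Section 3, the null vector $v_2$ could be orthogonal to $\mu$, or aligned with $\mu-(v^{\sf T}\mu)v$. These choices give the different limiting means $0$ and $\sqrt{c_0/(1+c_0)}$.

The authors of [1] also announce an extension to non-isotropic classes. The present method gives the following version, in which $a$ ranges over the pairs $(t,j)$.

**Proposition 2 (General covariances).** *Let class $a$ have law $\mathcal N(\mu_a,\Sigma_a)$, with $\|\Sigma_a\|$ bounded and $\frac1p{\rm tr}\,\Sigma_a\to s_a$. Replace the summand $\mathcal D_c$ in $K$ by ${\rm diag}(c_as_a)$, and keep the other hypotheses of Theorem 1. Let ${\bf x}\sim\mathcal N(\mu_{tj},\Sigma_{tj})$ be independent of $X$. Given $X$, the vector $V^{\sf T}{\bf x}$ is Gaussian. Its mean tends to (3), and its covariance has entries $\bar v_i^{\sf T}K'\bar v_l/(\tilde\ell_i\tilde\ell_l)^{1/2}+o_P(1)$, where*

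$$
K'=S\Big(c_0^{-1}\mathcal D_cM^{\sf T}\Sigma_{tj}M\mathcal D_c+{\rm diag}\big(\tfrac{c_a}{p}{\rm tr}\,\Sigma_a\Sigma_{tj}\big)\Big)S .
$$

### 4.4 Complexity of the proof

The proof of Theorem 1 uses two probabilistic limits, $W^{\sf T}W/p\to I_{mk}$ and $W^{\sf T}M/\sqrt p\to0$, for a standard Gaussian matrix $W$ with $mk$ columns. They take the place of the deterministic equivalent.

There is no bulk of eigenvalues to control, because the rank is at most $mk$. No contour integral is needed, because each $v_i$ is an explicit combination of the class sums; this also yields the signed overlap $v_i^{\sf T}\mu_{tj}$ rather than its square. Finally, the projected test noise is exactly Gaussian, so no central limit theorem enters.

## 5 Supporting numerical check

Figure 1 of [1] is the example of Section 3 with $n=1000$. The table compares the SPCA error rates plotted there with the predictions of the two constants. We ran no new simulation.

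| $p$ | Empirical, from [1] | Theoretical curve, from [1] | Formula (3) | Printed Theorem 3 |
|---|---|---|---|---|
| 100 | 0.1701 | 0.1702 | 0.1702 | $<10^{-20}$ |
| 500 | 0.2084 | 0.2071 | 0.2071 | 0.0512 |
| 1000 | 0.2393 | 0.2398 | 0.2398 | 0.2398 |

The plotted curve follows (3), which indicates that the discrepancy is a misprint.

## 6 Conclusion

The law of multi-task SPCA follows from the convergence of one Gram matrix of fixed size and its inner products with the class means. The reduction relies on the labels being constant on finitely many classes. It does not apply to unsupervised PCA [1, Theorem 1], whose phase transition is a true random matrix effect.

# Supplementary material

## A Proof of Theorem 1

We use Weyl's inequality [10]: the $i$-th largest eigenvalues of two real symmetric matrices $H,H'$ of the same size differ by at most $\|H-H'\|$.

**Step 1: the test noise.** Since $V^{\sf T}V=I_\tau$ and $\bf x$ is independent of $X$, the vector $g=V^{\sf T}({\bf x}-\mu_{tj})$ has law $\mathcal N(0,I_\tau)$ given $X$. Set $G_{tj}=\mathfrak m_{tj}+g$. Then

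$$
V^{\sf T}{\bf x}-G_{tj}=V^{\sf T}\mu_{tj}-\mathfrak m_{tj},
$$

so it suffices to show that $v_i^{\sf T}\mu_{tj}\to[\mathfrak m_{tj}]_i$ for each $i\le\tau$.

**Step 2: the class sums.** Let $B=XJS/\sqrt{np}$, so that $BB^{\sf T}=Xyy^{\sf T}X^{\sf T}/(np)$. The columns of $XJ$ are independent, with laws $\mathcal N(n_{tj}\mu_{tj},n_{tj}I_p)$. With $D_n={\rm diag}(n_{tj}/n)\to\mathcal D_c$, we can thus write

$$
B=\Big(\sqrt{n/p}\,MD_n+p^{-1/2}\,WD_n^{1/2}\Big)S,
$$

where $W\in\mathbb R^{p\times mk}$ has independent $\mathcal N(0,1)$ entries. Now:

- $M^{\sf T}M\to c_0\mathcal D_c^{-1/2}\mathcal M\mathcal D_c^{-1/2}$, by Assumption 2;
- $W^{\sf T}W/p\to I_{mk}$, by the weak law of large numbers;
- $W^{\sf T}M/\sqrt p\to0$, since its entries are centered with variance at most $\|M\|^2/p\to0$.

Expanding the products gives

$$
B^{\sf T}B\to K,\qquad B^{\sf T}M\to\sqrt{c_0}\,S\,\mathcal D_c^{1/2}\mathcal M\mathcal D_c^{-1/2}. \tag{4}
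$$

**Step 3: the eigenvectors.** Let $\varepsilon=\|B^{\sf T}B-K\|$, which tends to $0$, and let $\lambda_i$ be the $i$-th largest eigenvalue of $B^{\sf T}B$. By Weyl's inequality, $|\lambda_i-\tilde\ell_i|\le\varepsilon$.

Work on the event $\varepsilon<\tilde\ell_\tau$, whose probability tends to one, and fix $i\le\tau$. Then $\lambda_i>0$. Since $BB^{\sf T}$ and $B^{\sf T}B$ have the same nonzero eigenvalues, $BB^{\sf T}v_i=\lambda_iv_i$. Hence $w_i=B^{\sf T}v_i/\sqrt{\lambda_i}$ is a unit vector with

$$
B^{\sf T}Bw_i=\lambda_iw_i,\qquad v_i=Bw_i/\sqrt{\lambda_i}. \tag{5}
$$

The first identity gives $(K-\tilde\ell_iI)w_i=(K-B^{\sf T}B)w_i+(\lambda_i-\tilde\ell_i)w_i$, and so

$$
\sum_{l=1}^{mk}(\tilde\ell_l-\tilde\ell_i)^2(\bar v_l^{\sf T}w_i)^2=\|(K-\tilde\ell_iI)w_i\|^2\le4\varepsilon^2 . \tag{6}
$$

As $\tilde\ell_i$ is simple, $\bar v_l^{\sf T}w_i\to0$ for every $l\ne i$. Moreover $\|w_i\|=1$, and $\bar v_i^{\sf T}w_i\ge0$ by (2). Thus $w_i\to\bar v_i$. By (4) and the second identity in (5),

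$$
v_i^{\sf T}\mu_{tj}=\frac{w_i^{\sf T}B^{\sf T}Me_{tj}}{\sqrt{\lambda_i}}\ \to\ \sqrt{c_0/\tilde\ell_i}\ \,\bar v_i^{\sf T}S\,\mathcal D_c^{1/2}\mathcal M\mathcal D_c^{-1/2}e_{tj}=[\mathfrak m_{tj}]_i .\qquad\blacksquare
$$

## B Proofs of the corollary and the extensions

**Proof of Corollary 1.** Here $S=\tilde y\tilde y^{\sf T}/\|\tilde y\|$, so $K$ has rank one, with

$$
\bar v_1=\tilde y/\|\tilde y\|,\qquad S\bar v_1=\tilde y,\qquad \tilde\ell_1=\tilde y^{\sf T}\mathcal D_c^{1/2}(\mathcal M+I)\mathcal D_c^{1/2}\tilde y>0 .
$$

Convention (2) selects $v_1=Xy/\|Xy\|$, and (3) becomes the stated mean. With $z=\mathcal D_c^{1/2}\tilde y$, the Cauchy–Schwarz inequality gives

$$
\mathfrak m_{t1}-\mathfrak m_{t2}=\frac{\sqrt{c_0}\,z^{\sf T}h}{\sqrt{z^{\sf T}(\mathcal M+I)z}}\le\sqrt{c_0\,h^{\sf T}(\mathcal M+I)^{-1}h},
$$

with equality at $z=(\mathcal M+I)^{-1}h$. By Theorem 1, the error of the midpoint test on either class tends to $\mathcal Q((\mathfrak m_{t1}-\mathfrak m_{t2})/2)$. $\blacksquare$

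**Proof of Proposition 1.** (i) We have $\tilde\ell_\tau>0$ because ${\rm rank}\,K=r$. Section A uses neither simplicity nor (2) up to and including (6). Let $P_i$ be the orthogonal projector on $\ker(K-\tilde\ell_iI)$. Then (6) gives $w_i-P_iw_i\to0$.

The $w_i$ are orthonormal, since $w_i^{\sf T}w_l=v_i^{\sf T}BB^{\sf T}v_l/\sqrt{\lambda_i\lambda_l}$. The Gram matrix of the vectors $P_iw_i$ therefore tends to $I_\tau$. With probability tending to one, the Gram–Schmidt process applies to them, and it moves each by $o_P(1)$. It keeps each vector in its eigenspace, because distinct eigenspaces are orthogonal.

Call the resulting vectors $\bar v_i$, using fixed eigenvectors on the exceptional event. Then $w_i-\bar v_i\to0$, and (4)–(5) give $v_i^{\sf T}\mu_{tj}-[\mathfrak m_{tj}]_i\to0$. Step 1 concludes.

(ii) Since ${\rm rank}\,B\le r$, the added vectors lie in the kernel of $BB^{\sf T}$. Given $X$, each is uniform on the unit sphere of a subspace of dimension $p-r$. Thus

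$$
\mathbb E\,(v_i^{\sf T}\mu_{tj})^2\le\frac{\|\mu_{tj}\|^2}{p-r}\to0\qquad(i>r).
$$

Part (i) handles the indices $i\le r$, and Step 1 applies after conditioning on $(X,V)$. $\blacksquare$

**Proof of Proposition 2.** Given $X$, the law of $V^{\sf T}{\bf x}$ is $\mathcal N(V^{\sf T}\mu_{tj},V^{\sf T}\Sigma_{tj}V)$. In Step 2, the matrix $W$ now has independent columns $W_a\sim\mathcal N(0,\Sigma_a)$. For $C\in\{I_p,\Sigma_{tj}\}$:

- $W_a^{\sf T}CW_b/p$ has mean $\delta_{ab}\,{\rm tr}(\Sigma_aC)/p$ and variance $(1+\delta_{ab})\,{\rm tr}(\Sigma_aC\Sigma_bC)/p^2=O(1/p)$;
- $W_a^{\sf T}C\mu_b/\sqrt p$ is centered with variance $O(1/p)$.

Taking $C=I_p$ gives (4) with the modified $K$, so Step 3 applies unchanged and yields the mean. Taking $C=\Sigma_{tj}$ gives $B^{\sf T}\Sigma_{tj}B-K'\to0$, with $K'$ bounded. By (5),

$$
v_i^{\sf T}\Sigma_{tj}v_l=\frac{w_i^{\sf T}B^{\sf T}\Sigma_{tj}Bw_l}{\sqrt{\lambda_i\lambda_l}}=\frac{\bar v_i^{\sf T}K'\bar v_l}{(\tilde\ell_i\tilde\ell_l)^{1/2}}+o_P(1).\qquad\blacksquare
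$$
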